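# Learning Causal Networks Through Unknown Sensors: A Cross-Spectral Approach

Claude

*Autonomous unpublished manuscript*

**Abstract.** A network of time series is often recorded through sensors that filter and delay each series in an unknown way and add noise of unknown spectrum. Each of these effects can create spurious Granger-causal links. We prove that the cross-spectra of the recordings still determine the network, up to the units of its nodes, for almost all coefficients on any strongly connected graph with at least four nodes. No model of the filters or of the noise spectra is needed. The result covers Ornstein–Uhlenbeck networks, exponential Hawkes networks and, on every such graph but the star, vector autoregressions. We also prove generic global identifiability of spectral dynamic causal modelling, the standard model of resting-state fMRI, with arbitrary hemodynamic responses. We give an exact recovery algorithm and a consistent estimator. We show that three nodes do not suffice in general and that acyclic networks are not identifiable.

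## 1 Introduction

The processes whose interactions we want to learn are seldom the ones we record. Neural activity is seen through a hemodynamic response that varies between brain regions. Economic series are adjusted by different filters. Event logs carry clock errors, missed events and false alarms.

It has long been known that such distortions alter causal conclusions [2, 3]. Granger causality survives noiseless minimum-phase filtering of each series, but not general filtering [4, 5]. This has been a central objection to causal analysis of fMRI [6, 7]. The standard remedy is spectral dynamic causal modelling (DCM), which fits the network and the regional responses jointly to the observed spectrum [8]. A recent exposition describes this fit as an ill-posed problem mitigated by priors [9]. To our knowledge, it has remained open whether the spectrum determines the network at all.

Earlier results address parts of the question. Subramanian, Lamperski and Salapaka locate the spurious links that corrupted streams can create [10]. Bonnet et al. study spectral identifiability of Hawkes processes with Poisson noise, without filters, in dimensions one and two [11]. Trouleau et al. handle random time shifts of Hawkes events through integrated cumulants up to order three [12], and third-order cumulants carry no information for Gaussian data. Other methods estimate the hidden neural signals under additional modelling assumptions [13].

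Our starting point is an idea of Etesami, Kiyavash, Zhang and Singhal [1]. In a Hawkes network with finitely many exponential modes, the inverse spectrum is rational. They show that no pole of its trace cancels against a zero, read the modes from this scalar function, and obtain the remaining parameters from a linear system. Unknown sensors destroy that trace. We show that the same plan succeeds with other scalar functions, which the sensors leave unchanged.

### 1.1 Summary of Results and Organization

The functions we use are the cross ratios $\Phi_{ij}\Phi_{kl}/(\Phi_{il}\Phi_{kj})$ of the observed cross-spectra. There are three main results.

- Under explicit no-cancellation conditions, the cross ratios at $4mD$ frequencies determine a network with $m\ge4$ nodes and order $D$ (Theorem 1).
- These conditions hold for almost all coefficients on every strongly connected graph, with one exception in discrete time (Theorem 2).
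- Generic identifiability persists when each node is driven by noise with its own unknown power law, which is the model of spectral DCM (Theorem 3).

Uniqueness is global. The competing network need not be generic, sparse or strongly connected.

The invariance of cross ratios is classical. It underlies the closure quantities of radio interferometry [14] and is akin to Spearman's tetrads. Coprimality is also a familiar condition in blind channel identification [15]. Our contribution is to prove that these invariants determine a dynamic network, and that feedback prevents the cancellations that would hide it.

Section 2 defines the model. Section 3 states the identifiability results, and Section 4 gives the algorithm. Section 5 presents two impossibility results, and Section 6 concludes. All proofs are in Section 7.

## 2 Preliminary Definitions

We write $\iota=\sqrt{-1}$ and $\tilde F(s)=F(-s)^T$. The degree of a rational function is the degree of its numerator minus that of its denominator, and $\operatorname{ord}_p$ is its order of vanishing at $p$. For distinct $i,j,k,l$, the *tetrad* and the *cross ratio* of a matrix $M$ are
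$$M_{ij}M_{kl}-M_{il}M_{kj}\qquad\text{and}\qquad \tau_{ij,kl}(M)=\frac{M_{ij}M_{kl}}{M_{il}M_{kj}}.$$
A *star* is a graph whose edges all meet one node.

### 2.1 Linear Networks of Finite Order

**Definition 1.** A *network of order $D$* consists of real $m\times m$ matrices $A=(A_1,\dots,A_D)$ and a positive diagonal matrix $\Lambda=\operatorname{diag}(\lambda_k)$. Put $P=p_0I-\sum_{d=1}^Dp_dA_d$, where
$$p_d(s)=s^{D-d}\ \text{ in continuous time},\qquad p_d(s)=(1-s)^d(1+s)^{D-d}\ \text{ in discrete time}.$$
We require *stability*: $\det P$ has degree $mD$ and all its roots have negative real part. The spectrum of the network is $S=P^{-1}\Lambda\tilde P^{-1}$. Its *causal graph* has an edge $j\to i$, for $j\ne i$, when $P_{ij}\neq0$.

In continuous time, $D=1$ gives the Ornstein–Uhlenbeck network $dx=A_1x\,dt+\Lambda^{1/2}dW$. In discrete time, the definition describes the autoregression $x_t=\sum_dA_dx_{t-d}+e_t$ with innovation covariance $\Lambda$. Its spectral density at frequency $\theta$ is a positive scalar multiple of $S(\iota\tan(\theta/2))$.

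**Example 1.** Consider a stationary Hawkes network with excitation matrix $\sum_{d=1}^DB_de^{-\beta_dt}$ and distinct modes $\beta_d$. Put
$$q=\prod_d(s+\beta_d),\qquad P=q\Big(I-\sum_d\frac{B_d}{s+\beta_d}\Big).$$
The spectral density is $|q(\iota\omega)|^2S(\iota\omega)$, with the mean intensities on the diagonal of $\Lambda$ [16]. The map $(B_d)\mapsto(A_d)$ is an affine bijection that preserves the graph. This graph is the directed information graph [1, Proposition 1].

We work with the polynomials
$$K=S^{-1}=\tilde P\Lambda^{-1}P,\qquad \chi=\det K,\qquad N=\operatorname{adj}K=\chi S .$$
They satisfy $\deg\chi=2mD$, $N_{ji}(s)=N_{ij}(-s)$ and $\deg N_{ij}\le n:=2D(m-1)$. For $i\neq j$ we have $\deg N_{ij}\le n_*$, where $n_*=n-1$ in continuous time and $n_*=n$ in discrete time. Jacobi's identity states that, for $i\ne k$ and $j\ne l$,
$$N_{ij}N_{kl}-N_{il}N_{kj}=\pm\chi\cdot\det\big(K\text{ without rows }j,l\text{ and columns }i,k\big).\tag{1}$$

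We also use polynomial spectral factorization [17]. Let $K=\tilde K$ be a real polynomial matrix of degree $2D$ with leading coefficient $(-1)^D\Lambda^{-1}$, positive definite on the imaginary axis. Then $K=\tilde P\Lambda^{-1}P$ for a real, monic, stable $P$ of degree $D$.

### 2.2 Sensors

We observe $y_i=h_i*x_i+\eta_i$. The noises $\eta_i$ are stationary and uncorrelated with each other and with $x$. Writing $h_i(\omega)$ for the frequency response, the observed cross-spectra are
$$\Phi_{ij}(\omega)=h_i(\omega)\,S_{ij}(\iota\omega)\,\overline{h_j(\omega)},\qquad i\neq j.\tag{2}$$
A positive scalar factor, such as $|q|^2$ or a spectral shape shared by all driving noises, is absorbed into the $h_i$. Equation (2) also describes point processes whose events are independently thinned and displaced and then mixed with independent false events.

**Assumption 1.** The cross-spectra are known on a set $\Omega\subset(0,\infty)$ on which no $h_i$ vanishes.

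We assume nothing else about the $h_i$, and we never use the diagonal of $\Phi$. A network *explains* the data if (2) holds on $\Omega$ for its spectrum and some nonvanishing responses. Networks are compared only within continuous time or within discrete time.

**Definition 2.** Two networks are *equivalent* if $A_d'=\Delta A_d\Delta^{-1}$ for all $d$ and $\Lambda'=\Delta\Lambda\Delta$, where $\Delta$ is real, diagonal and invertible.

Equivalence is a change of units. It gives $S'=\Delta S\Delta$, so unknown gains make it undetectable. It preserves the causal graph, the dynamics $P_{ii}$ of each node and the gain of every feedback loop.

## 3 Identifiability from Cross Ratios

### 3.1 Regular Networks

By (2), $\Phi(\omega)$ and $N(\iota\omega)$ have the same cross ratios. The next definition excludes the cancellations that would lose information.

**Definition 3.** A network with $m\ge4$ nodes is *regular* if the following hold.

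- **(R1)** The polynomials $\chi$ and $N_{ij}$, over all ordered pairs $i\ne j$, are pairwise coprime.
- **(R2)** The greatest common divisor of the tetrads of $N$ is $\chi$.
- **(R3)** The pairs $\{i,j\}$ with $\deg N_{ij}=n_*$ form a connected graph on all $m$ nodes. If this graph is a star, all other pairs have degree $n_*-1$.

The cross ratios of a regular network determine the off-diagonal part of $N$, and that part determines the rest.

**Lemma 1.** *Consider a regular network. Let $N'_{ij}$, $i\neq j$, be nonzero real polynomials of degree at most $n_*$, with $N'_{ji}(s)=N'_{ij}(-s)$ and with the same cross ratios as $N$. Then $N'_{ij}=\varepsilon\delta_i\delta_jN_{ij}$ for a sign $\varepsilon$ and nonzero real constants $\delta_i$.*

**Proof:** See Section 7.1. □

**Lemma 2.** *Consider a regular network. Let $N'$ be a polynomial matrix of degree at most $n$ that agrees with $N$ off the diagonal. Suppose a polynomial $\chi'$ of degree $2mD$ divides all its $2\times2$ minors. Then $\chi'$ is a constant multiple of $\chi$, and $N'=N$.*

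**Proof:** See Section 7.2. □

**Theorem 1.** *Let the data come from a regular network of order $D$, and let $|\Omega|\ge4mD$. Every network of order $D$ that explains the data is equivalent to the true one. No network of smaller order explains the data.*

**Proof:** See Section 7.3. □

The true network is therefore the explanation of least order. Some restriction on the order is necessary, since a rational sensor could otherwise be counted as part of the network.

### 3.2 Feedback Prevents Cancellation

For a directed graph $G$, let $\mathcal A(G)$ be the linear space of tuples $A$ whose off-diagonal entries vanish outside the edges of $G$. The diagonal entries are free.

**Theorem 2.** *Let $G$ be strongly connected with $m\geq4$ nodes. In discrete time, assume also that $G$ is not a star. For every $D$ and $\Lambda$, all stable $A$ outside a proper algebraic subset of $\mathcal A(G)$ give regular networks.*

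**Proof:** See Section 7.4. □

For Hawkes networks, the mean intensities are an invertible linear function of the baseline rates once the $B_d$ are fixed. By Fubini's theorem, regularity then holds for almost all baseline rates and coefficients on $G$, self-excitation included.

### 3.3 Spectral Dynamic Causal Modelling

In spectral DCM, each region is driven by independent noise with its own power law. The latent spectrum in (2) becomes
$$S^\alpha(\omega)=P(\iota\omega)^{-1}\operatorname{diag}\big(\lambda_k\omega^{-\alpha_k}\big)\tilde P(\iota\omega)^{-1}.\tag{3}$$
The model of [9, Section 2] is the continuous-time case $D=1$, with parametric responses and noise spectra. We leave both unrestricted.

**Theorem 3.** *Work in continuous time, and let $G$ be strongly connected with $m\ge4$ nodes. There is a proper algebraic subset $Z\subset\mathcal A(G)$ with the following property. Let the data come from (3) with a stable $A\in\mathcal A(G)\setminus Z$, and let $\Omega$ be an open interval. Suppose that $1,\alpha_2-\alpha_1,\dots,\alpha_m-\alpha_1$ are linearly independent over $\mathbb Q$.*

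*If a network of order $D$ with any exponents $\alpha'\in\mathbb R^m$ explains the data, then it is equivalent to the true network, and $\alpha'_k-\alpha_k$ does not depend on $k$.*

**Proof:** See Section 7.5. □

The hypotheses hold for almost every $(A,\Lambda,\alpha)$. The variant of the model in which all regions share one exponent is covered by Theorems 1 and 2.

**Corollary 1.** *In Theorem 3, let $\Omega=(0,\omega_0)$, and suppose that all responses in both explanations have finite positive limits at $\omega=0$. Then $\alpha'=\alpha$, and corresponding entries of $A$ and $A'$ have the same sign. If these limits agree between the two explanations, then $A'=A$.*

**Proof:** See Section 7.5. □

## 4 Learning the Network

### 4.1 Estimation and Algorithm

The proof of Theorem 1 is constructive.

**Algorithm 1.** *Input:* the exact cross-spectra of a regular network at $4mD$ frequencies.

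1. Interpolate each $\tau_{ij,kl}(\Phi)$ by a real rational function of $s=\iota\omega$, in lowest terms, with numerator and denominator of degree at most $2n$.
2. For $i<j$, let $M_{ij}$ be the greatest common divisor of the numerators of $\tau_{ij,kl}$ and $\tau_{ij,lk}$. Put $M_{ji}(s)=M_{ij}(-s)$.
3. Multiply the $M_{ij}$ by constants $c_{ij}=c_{ji}$ so that their cross ratios match the data.
4. Let $\chi$ be the greatest common divisor of the tetrads of $M$.
5. For each $i$, solve the linear system $M_{ii}M_{jk}\equiv M_{ik}M_{ji}\pmod\chi$ for $M_{ii}$ of degree below $2mD$, where $i,j,k$ are distinct.
6. Choose the sign that makes $\pm\chi M^{-1}$ positive definite at $s=0$. Factor it as $\tilde P\Lambda^{-1}P$, and draw $j\to i$ if $P_{ij}\ne0$.

The interpolant is unique because $8mD>4n$. By (R1), step 2 returns $N_{ij}$ up to a constant. Step 3 is a linear system for the $\log|c_{ij}|$ together with one modulo 2 for the signs. Lemmas 1 and 2 justify the remaining steps.

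With estimated spectra, we match cross ratios instead. Fix a finite $\Omega$ with $|\Omega|\geq4mD$. Let $\Theta$ be a compact set of stable tuples, normalized by $\Lambda=I$, that contains the true $A$. For $A'\in\Theta$, put
$$L_T(A')=\max_{\omega\in\Omega}\ \max_{i,j,k,l}\big|\tau_{ij,kl}(N'(\iota\omega))-\tau_{ij,kl}(\hat\Phi_T(\omega))\big|,$$
with $L_T=\infty$ if a cross ratio is undefined. Let $\hat A_T$ be a measurable choice that minimizes $L_T$ to within $1/T$.

**Proposition 1.** *Suppose that the true network is regular and that $\hat\Phi_T\to\Phi$ in probability on $\Omega$. Then the distance from $\hat A_T$ to $\{\Delta A\Delta:\Delta=\operatorname{diag}(\pm1)\}$ tends to zero in probability.*

**Proof:** See Section 7.6. □

Thresholding $\sum_d|(\hat A_d)_{ij}|$ at any positive level below its smallest true value on an edge therefore recovers the graph with probability tending to one.

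## 5 Limits of Identifiability

Neither the feedback nor the fourth node can simply be dropped.

**Proposition 2.** *Work in continuous time.*

*(a) Suppose some node has a parent but no child, as in every acyclic network with an edge. Then a network of the same order with a different graph explains the data at all frequencies.*

*(b) For $m=3$, $D=1$ and $\Lambda=I$, there is a nonempty open set of matrices $A$ for which an inequivalent network of order one explains the data at all frequencies.*

**Proof:** See Section 7.7. □

The proofs also match the diagonal of $\Phi$: with the same noise in (a), and with suitable noises in (b).

## 6 Conclusion and Future Work

Unknown filters and uncorrelated sensor noise distort Granger causality computed from the recordings. In a generic network with feedback they do not erase the causal structure, because the cross ratios retain it. In particular, spectral DCM is generically identifiable, up to regional gains, without a model of the hemodynamic response.

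Several questions remain. We have not classified the graphs that are not strongly connected but in which every node has a child. The discrete-time star is also open. Aliasing, hidden nodes and noise correlated across sensors lie outside our model. Finally, we prove identifiability and consistency but give no rates or experiments, and recovery from a narrow frequency band may be poorly conditioned.

## 7 Technical Proofs

### 7.1 Proof of Lemma 1

Put $r_{ij}=N'_{ij}/N_{ij}$. Then $r_{ji}(s)=r_{ij}(-s)$, and for distinct indices
$$r_{ij}r_{kl}=r_{il}r_{kj}.\tag{4}$$
Let $\rho_i=r_{ij}r_{ki}/r_{kj}$, with $i,j,k$ distinct. By (4), this is unchanged when $j$ or $k$ is replaced by a fourth index. Since $m\ge4$, it does not depend on the ordered pair $(j,k)$.

Replacing $s$ by $-s$ exchanges $j$ and $k$, so $\rho_i$ is even. Its degree is thus $2d_i$ for an integer $d_i$. From $\rho_i\rho_j=r_{ij}r_{ji}$ we get $\deg r_{ij}=d_i+d_j$.

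*Claim.* If a set $U$ of four nodes has $\sum_{i\in U}d_i\le0$, then $r_{ij}$ is constant for all $i\ne j$ in $U$. Consequently $d_i=0$ on $U$.

Let $U=\{i,j,k,l\}$. A finite pole of (4) would be a common zero of $N_{ij}N_{kl}$ and $N_{il}N_{kj}$, which (R1) excludes. So $r_{ij}r_{kl}$ is a nonzero polynomial of degree at most zero, hence a constant. The same holds for $r_{ji}r_{kl}$.

Thus $r_{ij}$ and $r_{ji}$ are proportional. A finite pole of $r_{ij}$ would then be a common zero of $N_{ij}$ and $N_{ji}$, so $r_{ij}$ is a polynomial. Likewise $r_{kl}$ is a polynomial. Their product is constant, which proves the claim.

Let $H$ be the graph in (R3). Each edge $\{i,j\}$ of $H$ has $d_i+d_j\le0$. If $H$ is not a star, it has two disjoint edges, and the claim applies to their endpoints.

If $H$ is a star with centre $c$, take three leaves $i,k,l$ with $d_i\ge d_k,d_l$. By (R3), $d_i+d_k\le1$ and $d_i+d_l\le1$. Since these degrees are integers, $d_k,d_l\le0$. As $d_c+d_i\le0$, the claim applies to $\{c,i,k,l\}$.

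Now suppose $d$ vanishes on a set $V$ of at least four nodes, and let $l\notin V$ have an $H$-neighbour in $V$. Then $d_l\le0$, and the claim applied to $l$ and three nodes of $V$ gives $d_l=0$. Since $H$ is connected, all $d_i$ vanish. By the claim, all $r_{ij}$ are constants, and so $r_{ij}=r_{ji}$.

Finally, let $\varepsilon=\operatorname{sign}\rho_1$, $\delta_1=|\rho_1|^{1/2}$ and $\delta_j=\varepsilon r_{1j}/\delta_1$ for $j\neq1$. Then $r_{1j}=\varepsilon\delta_1\delta_j$, and $r_{kj}=r_{1j}r_{k1}/\rho_1=\varepsilon\delta_k\delta_j$. □

### 7.2 Proof of Lemma 2

The matrices $N$ and $N'$ have the same tetrads, so $\chi'$ divides $\chi$ by (R2). Their degrees agree, so they are proportional. For distinct $i,j,k$, the hypothesis and (1) give
$$N'_{ii}N_{jk}\equiv N_{ik}N_{ji}\equiv N_{ii}N_{jk}\pmod\chi .$$
By (R1), $\chi$ divides $N'_{ii}-N_{ii}$. This difference has degree at most $n<2mD$, so it is zero. □

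### 7.3 Proof of Theorem 1

Primes refer to a competing network of order $D$. The numbers $N_{ij}(\iota\omega)$ and $N_{ji}(\iota\omega)$ are complex conjugates, so by (R1) neither vanishes. Hence $\Phi_{ij}(\omega)$ and $N'_{ij}(\iota\omega)$ are nonzero on $\Omega$. By (2), the real polynomial
$$N'_{ij}N'_{kl}N_{il}N_{kj}-N'_{il}N'_{kj}N_{ij}N_{kl}\tag{5}$$
vanishes at $\pm\iota\omega$ for all $\omega\in\Omega$. Its degree is at most $4n<8mD$, so it is zero.

Lemma 1 supplies $\varepsilon$ and $\Delta=\operatorname{diag}(\delta_i)$. By (1), Lemma 2 applies to $\varepsilon\Delta^{-1}N'\Delta^{-1}$ and $\chi'$. It follows that $S'$ is a constant multiple of $\Delta S\Delta$. The constant is positive because both matrices are positive definite at $s=0$. After replacing the competitor by an equivalent network, we have $S'=S$.

The rational matrix $U=\Lambda'^{-1/2}P'P^{-1}\Lambda^{1/2}$ now satisfies $\tilde UU=I$. By stability, $U$ and $U^{-1}$ have no poles in the closed right half-plane or at infinity. So $U=\tilde U^{-1}$ has no poles at all and is constant. We have $P'P^{-1}=I$ at $s=\infty$ in continuous time and at $s=1$ in discrete time. Hence $P'=P$ and $\Lambda'=\Lambda$.

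If the competitor has order $D'<D$, multiplying $P'$ by $(1+s)^{D-D'}$ gives an explanation of order $D$. Then $1+s$ divides $P$, and so divides every $N_{ij}$. This contradicts (R1). □

### 7.4 Proof of Theorem 2

Equivalence preserves regularity and acts linearly on $\mathcal A(G)$, so we may take $\Lambda=I$. Let $X$ have independent indeterminates on the diagonal and at the positions $(i,j)$ with $j\to i$ in $G$, and zeros elsewhere. The next two lemmas hold over any field of characteristic zero.

**Lemma 3.** *Every entry $f_{ij}$ of $\operatorname{adj}(X^TX)$ is irreducible.*

**Proof.** We have $f_{ij}=\sum_kc_k$, where $c_k=(\operatorname{adj}X)_{ik}(\operatorname{adj}X)_{jk}$. Each entry $(\operatorname{adj}X)_{ik}$ is nonzero: specialize $X$ to the identity minus the adjacency matrix of a simple path from $k$ to $i$. The polynomial $c_k$ does not involve row $k$ and is homogeneous of degree two in every other row.

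Multiplying row $k$ by a new variable $t_k$ turns $f_{ij}$ into
$$\Big(\prod_lt_l^2\Big)\sum_kc_kt_k^{-2}.$$
A quadratic form of rank at least three is irreducible. So this expression is irreducible as a Laurent polynomial in $t$ over the field of rational functions of $X$.

In any factorization $f_{ij}=gg'$, one factor, say $g$, therefore becomes a monomial in $t$. Then $g$ is homogeneous in each row, so it divides each $c_k$. Hence $g$ involves no row and is constant. □

**Lemma 4.** *The tetrads of $X^TX$ have greatest common divisor 1.*

**Proof.** A common factor is homogeneous. It therefore suffices to set some entries of $X$ to zero and find two nonzero coprime tetrads. Row $a$ of $X$ has entries in column $a$ and in the columns of the parents of $a$. For each subgraph below, we keep the listed entries and set all others to zero.

| | Subgraph of $G$ | Row: columns kept |
|---|---|---|
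| (a) | $1\to2\to3\to4\to5$ | 2: {1,2}; 3: {2,3}; 4: {3,4}; 5: {4,5} |
| (b) | $1\to2\to3\to4\to1$ | 1: {1,4}; 2: {1,2}; 3: {2,3}; 4: {3,4} |
| (c) | $1\rightleftarrows2\rightleftarrows3\rightleftarrows4$ | 1: {1,2}; 2: {1,3}; 3: {2,4}; 4: {3,4} |
| (d) | $1\to2\to3\to1$, $1\rightleftarrows4$ | 1: {3,4}; 2: {1,2}; 3: {2,3}; 4: {1,4} |
| (e) | $1\rightleftarrows2$, $1\rightleftarrows3$, $1\rightleftarrows4$ | 1: {2,3,4}; 2: {1,2}; 3: {1,3}; 4: {1,4} |
| (f) | $2\to1$, $1\to3\to2$, $1\to4\to2$ | 1: {1,2}; 2: {2,3,4}; 3: {1,3}; 4: {1,4} |

We first check that one of these subgraphs occurs. A cycle of length at least four gives (a) or (b).

Suppose the longest cycle is a triangle. By strong connectivity, some path or cycle leaves the triangle at a node $u$, visits $t\ge1$ new nodes and returns at a node $v$. Let $\ell$ be the distance from $v$ to $u$ along the triangle. Then $t+1+\ell\le3$. The cases $(t,\ell)=(1,0),(1,1),(2,0)$ give (d), (f) and (a), respectively.

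If all cycles have length two, every edge is bidirected, and (c) or (e) occurs.

In (a)–(d), the nonzero off-diagonal entries of $X^TX$ are four monomials in disjoint variables, placed along a path or a 4-cycle. The product of the first and third is a tetrad, and so is the product of the second and fourth. These are coprime.

In (e) and (f), for distinct $a,b\in\{2,3,4\}$, we have $(X^TX)_{1a}=e_a$ and $(X^TX)_{ab}=x_ax_b$. Here the $x_a$ are the entries of one row, and the $e_a$ are squarefree monomials in three other rows. The tetrads $x_4(e_2x_3-e_3x_2)$ and $x_3(e_2x_4-e_4x_2)$ are coprime. □

We now regard $K$, $N$ and $\chi$ as polynomials in $\mathbb C[s,A]$. If a family of such polynomials has no common factor, then by Gauss's lemma and Bézout's identity its ideal contains a nonzero polynomial in $A$ alone. Outside the zero set of that polynomial, the family has no common root in $s$. So for (R1) and (R2) it suffices to exclude common factors in $\mathbb C[s,A]$.

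**Condition (R1).** The polynomial $N_{ij}$ has degree at most $2(m-1)$ in $A$. Evaluate its part of degree $2(m-1)$ at $A_D=X$, with the other $A_d$ equal to zero. The result is
$$\big(p_D(s)p_D(-s)\big)^{m-1}f_{ij}(X).\tag{6}$$
By Lemma 3, $N_{ij}$ is irreducible over $\mathbb C(s)$.

It has no factor $s-s_0$ either. This follows from (6), except in discrete time at $s_0=\pm1$. There $N(s_0)$ is a nonzero multiple of $\operatorname{adj}A_D$ or of its transpose, whose entries are nonzero polynomials. So $N_{ij}$ is irreducible in $\mathbb C[s,A]$.

Conjugating $A$ by a diagonal matrix of signs $\epsilon_k$ multiplies $N_{ij}$ by $\epsilon_i\epsilon_j$. Hence $N_{ij}$ can be proportional to $N_{kl}$ only if $\{i,j\}=\{k,l\}$.

If $N_{ij}$ were proportional to $N_{ji}$, then $S_{ij}$ would always be even or odd. Take all diagonal entries of $P$ equal to $(1+s)^D$, entries $-p_D$ along a simple path of length $L$ from $j$ to $i$, and zeros elsewhere. Then
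$$S_{ij}=\frac{p_D(s)^L}{(1+s)^{DL}(1-s^2)^D}.$$
This has different orders at $s=1$ and $s=-1$, so it is neither even nor odd.

Finally, $N_{ij}$ does not divide $\chi=\det P(s)\det P(-s)$, because each factor has degree at most $m<2(m-1)$ in $A$. This proves (R1) generically.

**Condition (R2).** Suppose an irreducible $g\in\mathbb C[s,A]$ divides every minor of $K$ that appears in (1) with distinct $i,j,k,l$. By the preceding step, at most one off-diagonal entry of $N$ vanishes at a generic point of $\{g=0\}$. Work at such a point and fix $i\ne k$.

Some $N_{ij}$ is nonzero, so the matrix obtained from $K$ by deleting columns $i,k$ has rank $m-2$. All its maximal minors that retain rows $i$ and $k$ vanish. These two rows are therefore dependent, since otherwise they would extend to a basis of the row space. Thus all tetrads of $K$ vanish on $\{g=0\}$, and $g$ divides them.

Restrict again to $A_D=X$, with the other $A_d$ zero. The degree-four parts of the tetrads of $K$ become $(p_D(s)p_D(-s))^2$ times the tetrads of $X^TX$. If $g$ has positive degree in $A$, its top-degree part restricts to zero or to a nonconstant common factor over $\mathbb C(s)$. Both contradict Lemma 4.

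If $g=s-s_0$, Lemma 4 gives a contradiction except in discrete time at $s_0=\pm1$. There $K(s_0)$ is a nonzero multiple of $A_D$ or $A_D^T$. Since $G$ is not a star, it has two disjoint edges, and they give a nonzero tetrad. So no such $g$ exists, and (R2) holds generically by (1).

**Condition (R3).** In discrete time, the coefficient of $s^n$ in $N_{ij}$ is $\pm f_{ij}(I-\sum_d(-1)^dA_d)$, which is generically nonzero. In continuous time, put $B=A_1^2+A_2$, with $A_2=0$ if $D=1$. Then
$$(-1)^Ds^{2D}S=I+\frac{A_1-A_1^T}{s}+\frac{B+B^T-A_1A_1^T}{s^2}+O(s^{-3}).$$
Generically, $\deg N_{ij}=n_*$ therefore holds exactly for the pairs adjacent in $G$.

Suppose $G$ is a star with centre $c$. Its edges are then bidirected. Write $A_1=(a_{ij})$. For leaves $k\neq l$, the coefficient of $s^{-2}$ is $a_{kc}a_{cl}+a_{lc}a_{ck}-a_{kc}a_{lc}$, which is generically nonzero. □

### 7.5 Proof of Theorem 3 and Corollary 1

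Let $C=\operatorname{adj}P$ and $c_{ijk}(s)=C_{ik}(s)C_{jk}(-s)$. Call a position of $P$ *active* if it is diagonal or corresponds to an edge of $G$. We choose $Z$ so that the following hold outside it.

- **(P1)** The active entries $P_{ki}(s)$ and their reflections $P_{ki}(-s)$ are nonzero and pairwise coprime. All entries of $C$ are nonzero.
- **(P2)** The vectors $(c_{ijk})_{k=1}^m$, for ordered pairs $i\ne j$, are pairwise non-proportional over $\mathbb C(s)$.

Condition (P1) is generic because the active entries have independent free coefficients and $G$ is strongly connected.

For (P2), suppose $c_{ija}c_{klb}=c_{ijb}c_{kla}$ identically in $(s,A)$ for all $a,b$, where $(i,j)\neq(k,l)$. Summing over $b$ gives $c_{ija}N_{kl}=N_{ij}c_{kla}$, with $N$ as in Section 7.4. The irreducible polynomial $N_{ij}$ then divides $C_{ia}(s)$ or $C_{ja}(-s)$. This is impossible, since these have degree at most $m-1$ in $A$.

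**Step 1: a factorial ring.** A common shift of the exponents can be absorbed into the sensors, so assume $\alpha_1=0$. Put
$$R_{ij}(\omega)=\sum_k\lambda_k\omega^{-\alpha_k}c_{ijk}(\iota\omega),$$
and define $R'_{ij}$ likewise for the competitor. By (2), on $\Omega$ and for distinct indices,
$$R'_{ij}R'_{kl}R_{il}R_{kj}=R'_{il}R'_{kj}R_{ij}R_{kl}.\tag{7}$$

Extend $1,\alpha_2,\dots,\alpha_m$ to a $\mathbb Q$-independent list $1,\alpha_2,\dots,\alpha_M$ whose span contains every $\alpha'_k$. Let $q$ be a common denominator of the coordinates of the $\alpha'_k$. Put $u_k=\omega^{-\alpha_k/q}$ and $F=\mathbb C(\omega^{1/q})$.

Distinct real powers of $\omega$ are linearly independent on an interval. Hence (7) is an identity in the Laurent ring $F[u_2^{\pm1},\dots,u_M^{\pm1}]$, which has unique factorization.

A polynomial of the form
$$b_1+b_2u_2^e+\dots+b_mu_m^e,\qquad e\ge1,\quad b_k\in F\setminus\{0\},\tag{8}$$
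is irreducible, because it defines a smooth projective hypersurface of positive dimension. Each $R_{ij}$ has this form, with $e=q$. By (P2), no two of them are associates. Since $R_{ij}\neq0$, equation (2) also gives $R'_{ij}\neq0$.

**Step 2: matching factors.** Suppose some $R_{ab}$ divides $R'_{ij}$. The Newton polytope of $R_{ab}$ is a simplex of dimension $m-1$, and it is a Minkowski summand of the Newton polytope of $R'_{ij}$. But $R'_{ij}$ has at most $m$ monomials. So it has exactly $m$, and they are the vertices of a simplex.

Every Minkowski summand of a simplex is a point or a positive homothetic copy of it [18, Chapter 15]. Hence $R'_{ij}$ is a monomial times a polynomial of the form (8). It is therefore irreducible and associate to $R_{ab}$.

By (7), $R_{ij}R_{kl}$ divides $R'_{ij}R'_{kl}$. So $R'_{ij}$ is associate to $R_{ij}$ or to $R_{kl}$. Exchanging $k$ and $l$ shows that it is also associate to $R_{ij}$ or to $R_{lk}$. Thus it is associate to $R_{ij}$.

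The monomials of the $\omega^{-\alpha'_k}$ are therefore a translate of those of the $\omega^{-\alpha_k}$. The translation is unique, so it defines a permutation $\pi$ that does not depend on $(i,j)$. Put
$$\gamma_k=\alpha'_{\pi(k)}-\alpha_k,\qquad Q_{ik}=\frac{(P'^{-1})_{i,\pi(k)}}{(P^{-1})_{ik}}\neq0 .$$
Comparing the terms of $R'_{ij}$ and $R_{ij}$ shows that, for $i\neq j$,
$$\frac{\lambda'_{\pi(k)}}{\lambda_k}\,\omega^{-\gamma_k}Q_{ik}(\iota\omega)Q_{jk}(-\iota\omega)\quad\text{does not depend on }k.\tag{9}$$

Divide (9) for $(i,j)$ by (9) for $(i',j)$, where $j\notin\{i,i'\}$. This shows that $Q_{ik}/Q_{i'k}$ does not depend on $k$. So $Q_{ik}=1/(g_ie_k)$ for real rational functions $g_i,e_k$, and
$$P'_{\pi(k),i}=e_kP_{ki}g_i.\tag{10}$$
By (9), the rational function $e_k(s)e_k(-s)/(e_l(s)e_l(-s))$ is a constant times a power of $s$. Hence, for $p\neq0$,
$$\operatorname{ord}_pe_k+\operatorname{ord}_{-p}e_k\quad\text{does not depend on }k.\tag{11}$$

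**Step 3: the multipliers are constant.** Call a permutation $\sigma$ a *cover* if all positions $(k,\sigma(k))$ are active. The identity is a cover, and each cycle of $G$, completed by fixed points, gives a cover. By strong connectivity, every active position belongs to some cover and is avoided by another.

Let $\kappa=\prod_ke_kg_k$. By (10), $\kappa=\pm\det P'/\det P$, which has degree zero. Also, $\kappa\prod_kP_{k,\sigma(k)}$ is a polynomial for every cover $\sigma$. At any $p\in\mathbb C$, at most one active entry vanishes, and some cover avoids it. So $\kappa$ has no finite pole and is constant.

Suppose no active entry vanishes at $p$. By (10), $\operatorname{ord}_p(e_kg_i)\ge0$ at all active positions. These orders sum to $\operatorname{ord}_p\kappa=0$ along each cover, so they are all zero. Comparing the positions $(k,i)$ and $(i,i)$ gives $\operatorname{ord}_pe_k=\operatorname{ord}_pe_i$ along every edge. Hence $\operatorname{ord}_pe_k$ does not depend on $k$.

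If an active entry vanishes at $p$, then by (P1) we have $p\neq0$, and no active entry vanishes at $-p$. Equation (11) shows again that $\operatorname{ord}_pe_k$ does not depend on $k$.

All ratios $e_k/e_l$ are thus constant. Moving a common factor into the $g_i$, we may take the $e_k$ constant. Each column of $P$ has two coprime active entries, so each $g_i$ is a polynomial by (10). Since $\kappa$ is constant, so are the $g_i$.

Both $P$ and $P'$ are monic, so (10) forces $\pi=\mathrm{id}$ and $e_kg_k=1$. Thus $P'=\Delta P\Delta^{-1}$ with $\Delta=\operatorname{diag}(e_k)$. By (9), all $\gamma_k$ equal one number $\gamma$, and $\lambda'_k/\lambda_k$ is proportional to $e_k^2$. Rescaling $\Delta$ gives $\Lambda'=\Delta\Lambda\Delta$. This proves Theorem 3.

For Corollary 1, equation (2) now gives
$$h_i\bar h_j=\omega^{-\gamma}e_ie_j\,h'_i\bar h'_j,\qquad i\ne j,$$
outside the isolated zeros of $R_{ij}$. Letting $\omega\to0$ gives $\gamma=0$ and $e_ie_j>0$. If the limits of the responses agree, then $e_ie_j=1$ for all $i\neq j$, so $\Delta=\pm I$. □

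### 7.6 Proof of Proposition 1

Since $L_T(A)\to0$ in probability, the cross ratios of $\hat A_T$ converge to the true ones in probability. By compactness, it suffices to prove the following statement. If $A^\nu\to A'$ in $\Theta$ and the cross ratios of $N^\nu$ converge to those of $N$ on $\iota\Omega$, then $A'$ is equivalent to $A$. Entries of $N'$ could vanish a priori, so Theorem 1 does not apply directly. We pass to subsequences freely.

For $i\neq j$, let $c^\nu_{ij}=c^\nu_{ji}>0$ be the Euclidean norm of the coefficients of $N^\nu_{ij}$. Then $N^\nu_{ij}/c^\nu_{ij}$ tends to a nonzero polynomial. Any four such limits are simultaneously nonzero at some point of $\iota\Omega$, since $4n<8mD$. So the cross ratios of $(c^\nu_{ij})$ have finite positive limits.

Consider the linear map from $(\log c_{ij})$ to the logarithms of its cross ratios. By the last paragraph of Section 7.1, its kernel consists of the arrays $(x_i+x_j)$. Hence there are positive diagonal matrices $\Delta_\nu$ such that the off-diagonal entries of $\Delta_\nu N^\nu\Delta_\nu$ converge to nonzero polynomials.

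For these limits, (5) vanishes on $\pm\iota\Omega$, so Lemma 1 applies. After multiplying $\Delta_\nu$ by a fixed diagonal matrix, the off-diagonal entries of $M^\nu=\varepsilon\Delta_\nu N^\nu\Delta_\nu$ converge to those of $N$.

We have $\chi^\nu\to\chi'$, all of degree $2mD$, and $\chi^\nu$ divides the $2\times2$ minors of $M^\nu$. So $\chi'$ divides the tetrads of $N$ and is proportional to $\chi$. The congruence
$$M^\nu_{ii}M^\nu_{jk}\equiv M^\nu_{ik}M^\nu_{ji}\pmod{\chi^\nu}$$
is a square linear system for $M^\nu_{ii}$ among polynomials of degree below $2mD$. Its limit is nonsingular by (R1). Therefore $M^\nu\to N$.

Since $N_{ii}(0)$ and $N'_{ii}(0)$ are positive, $\varepsilon=1$ and $\Delta_\nu$ tends to an invertible matrix $\Delta$. Thus $\Delta N'\Delta=N$. The argument of Section 7.3 now gives equivalence. As $\Lambda=\Lambda'=I$, the change of units is a matrix of signs. □

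### 7.7 Proof of Proposition 2

**(a)** Let $i$ have a parent and no child. Column $i$ of $P$ then contains only $P_{ii}$, which divides $\det P$ and so is stable. Form $P^\sharp$ by multiplying this column by the causal, stable all-pass filter
$$b(s)=(-1)^DP_{ii}(-s)/P_{ii}(s).$$
The matrix $P^\sharp$ is a monic polynomial. Spectral factorization gives a stable monic $P'$ with
$$K':=\tilde P'\Lambda^{-1}P'=\tilde P^\sharp\Lambda^{-1}P^\sharp .$$
This network produces the same observed spectrum when $h_i$ is replaced by $h_ib$.

Suppose $i$ had no child in $P'$. Then $P'_{ii}$ is stable, and the two expressions for $K'_{ii}$ give $P'_{ii}=P_{ii}$. For $j\ne i$, the two expressions for $K'_{ji}$ give
$$P'_{ij}(-s)P_{ii}(s)=(-1)^DP_{ij}(-s)P_{ii}(-s).$$
Since $P_{ii}(s)$ is coprime to $P_{ii}(-s)$, it divides $P_{ij}(-s)$, whose degree is below $D$. So $P_{ij}=0$ for all $j\neq i$, although $i$ has a parent. The two graphs therefore differ.

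**(b)** For a $3\times3$ matrix $K$ with adjugate $N$ and determinant $\chi$, expansion gives
$$N_{12}N_{23}N_{31}-N_{21}N_{32}N_{13}=-\chi\theta,\qquad\theta=K_{12}K_{23}K_{31}-K_{21}K_{32}K_{13}.\tag{12}$$

For small $a>0$, define $K^\circ=\tilde K^\circ$ by
$$K^\circ_{12}=K^\circ_{23}=a(1+s),\qquad K^\circ_{31}=a(s-5),$$
with diagonal $(9+a-s^2,\ 9-s^2,\ 9+7a-s^2)$. This matrix is positive definite on the imaginary axis, and $\theta=2a^3s(s^2-9)$.

At $s=\sqrt{9+ax}$, the matrix $K^\circ/a$ tends to $B-xI$ as $a\to0$, where
$$B=\frac{K^\circ(3)}{a}=\begin{pmatrix}1&4&-8\\-2&0&4\\-2&-2&7\end{pmatrix}.$$
The eigenvalues of $B$ are $0,1,7$. The off-diagonal cofactors of $B-xI$ vanish only at $x\in\{2,3,-3\}$. So for a small fixed $a$, the polynomial $\chi$ has six simple roots, one of which is $3$, and it is coprime to every $N_{jk}$ with $j\neq k$.

Now let $K=\tilde K$ be a real quadratic near $K^\circ$ with leading coefficient $-I$. By spectral factorization, it comes from a network with $\Lambda=I$. Let $s_0$ and $s_1$ be the roots of $\theta$ and $\chi$ near $3$, and put
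$$\chi'=\chi\,\frac{s^2-s_0^2}{s^2-s_1^2}.$$
Then $\chi'$ divides $\chi\theta$ and is coprime to the off-diagonal entries of $N$.

Let $N'$ agree with $N$ off the diagonal, and define $N'_{ii}$, of degree at most five, by
$$N'_{ii}N_{jk}\equiv N_{ik}N_{ji}\pmod{\chi'}.$$
By (12), the two orders of $(j,k)$ give the same solution. Replacing $s$ by $-s$ exchanges these orders, so $N'_{ii}$ is even and has degree at most four. The congruences also give $N'_{ii}N'_{jj}\equiv N_{ij}N_{ji}$. Thus $\chi'$ divides all $2\times2$ minors of $N'$.

It follows that $K'=\operatorname{adj}(N')/\chi'$ is a polynomial matrix with $\tilde K'=K'$. Its degree is at most two on the diagonal and at most one off it. It depends continuously on $K$ and equals $K^\circ$ when $K=K^\circ$. For $K$ near $K^\circ$, it therefore comes from a network of order one.

The spectrum of this network satisfies $S'_{ij}=\psi S_{ij}$ for $i\ne j$, where $\psi=\chi\chi'/\det N'$. On the imaginary axis, $\psi$ is real, finite and nonzero, and it is positive by continuity from $K^\circ$. So the second network explains the data, with $h'_i=\psi^{-1/2}h_i$. Giving each sensor, as its noise spectrum, the signal spectrum of the other explanation matches the diagonals too.

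If the networks were equivalent, $\psi$ would be constant. The polynomial $\det K'=(\det N')^2/\chi'^3$ would then be a constant multiple of $\chi^2/\chi'$. This is impossible when $s_0\ne s_1$.

The condition $s_0\ne s_1$ is open. It holds arbitrarily close to $K^\circ$, because changing the constant term of $K^\circ_{22}$ changes $\chi(3)$ and leaves $\theta$ fixed. The corresponding stable matrices $A$ form a nonempty open set. □
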